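\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\sss}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\hs}{\widehat{\sss}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{\bf On the Diagonal Sequences of a Generalized Richardson Extrapolation Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $x_l\sim s+\sum_{i\ge1}\alpha_ig_i(l)$ as $l\to\infty$, where the $g_i$ are known, $g_i(l+1)/g_i(l)\to b_i\ne1$, and $|b_i|$ decreases strictly to $0$. Let $s_{n,k}$ be the approximation to $s$ that the generalized Richardson process (the E-algorithm) obtains from $x_n,\ldots,x_{n+k}$. We study the diagonal sequences, in which $k\to\infty$ with $n$ fixed. Assuming that the quotients of consecutive ratios converge uniformly in $i$, in a relative sense, and that
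$$\inf_{i<j}|1-b_j/b_i|>0,$$
we prove that all but finitely many diagonals exist, are stable, and converge faster than every term of the scale. The displayed condition is also necessary for this to hold for all such scales. If $\sup_i|b_{i+1}/b_i|<1$, the approximations in these diagonals are within a constant factor of the best possible in the worst case, simultaneously for all truncation orders $r\le k$ with $|b_{r+1}|<1$. Convergence and stability extend to a variant of the vector E-algorithm, under a bound on the vectors of the scale. We also prove, for every $m$, that all but finitely many diagonals of GREP$^{(m)}$ and of the Levin--Sidi $d^{(m)}$ transformation are stable and converge superlinearly. Here the sampling is asymptotically geometric and the shape functions have formally independent power--logarithmic expansions with real nonzero exponents.
\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 65B05; 65B10; 40A05; 40A25.

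\medskip\noindent{\bf Keywords and expressions:} acceleration of convergence; generalized Richardson extrapolation; E-algorithm; diagonal sequences; stability; $d^{(m)}$ transformation.

\section{Introduction}
Let $\mathbb X$ be a complex inner product space of any dimension, with $\ip{\cdot\,,\cdot}$ linear in its second argument and with norm $\|\cdot\|$. Let $\{\bg_i(l)\}_{i=1}^\infty$ be a known asymptotic scale in $\mathbb X$ as $l\to\infty$. We consider sequences $\xx_l\sim\sss+\sum_{i\ge1}\alpha_i\bg_i(l)$, that is, sequences for which
\begin{equation}\label{exp}
\be_r(l):=\xx_l-\sss-\sum_{i=1}^r\alpha_i\bg_i(l)=o(\|\bg_r(l)\|)\quad\text{as }l\to\infty,\quad r=1,2,\ldots.
\end{equation}
The $\alpha_i$ are unknown, some or all of them may vanish, and the series may diverge. The task is to find the limit or antilimit $\sss$.

The vector E-algorithm of Brezinski \cite{B80} fixes a vector $\yy\ne\boldsymbol0$, solves the equations
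\begin{equation}\label{sys}
\widetilde\alpha_0+\sum_{i=1}^k\widetilde\alpha_i\ip{\yy,\bg_i(l)}=\ip{\yy,\xx_l},\qquad n\le l\le n+k,
\end{equation}
and returns $\sss_{n,k}=\xx_n-\sum_{i=1}^k\widetilde\alpha_i\bg_i(n)$. Taking differences in \eqref{sys} gives the form used by Sidi \cite{S17}. In the \emph{scalar case}, $\mathbb X=\C$ and $\yy=1$, we drop the boldface. Then $s_{n,k}=\widetilde\alpha_0$ is the generalized Richardson process of \cite{B80,H79,S90}.

The sequences with $k$ fixed and $n\to\infty$ are called \emph{rows} in \cite{S17}. We use the customary name \emph{diagonals} for those with $n$ fixed and $k\to\infty$. A row removes a fixed number of terms of the expansion, whereas a diagonal removes one more term with each new datum. Our subject is the diagonals.

For vector sequences, a small change is needed first. Suppose $\zz\neq\boldsymbol0$ is orthogonal to $\yy$ and $\xx_l=\sss+e^{-l^2}\zz$. Then $\sss_{n,k}=\xx_n$ for every $k$, and no diagonal tends to $\sss$. We therefore keep \eqref{sys} but subtract from the last vector:
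\begin{equation}\label{hat}
\hs_{n,k}=\xx_{N}-\sum_{i=1}^k\widetilde\alpha_i\bg_i(N),\qquad N=n+k.
\end{equation}
A similar choice distinguishes the two topological Shanks transformations of \cite{B75}. In the scalar case $\widehat s_{n,k}=s_{n,k}$.

Section 2 treats this process. Section 3 applies the same method to GREP$^{(m)}$ and the $d^{(m)}$ transformation, and Section 4 discusses the hypotheses.

\section{A convergence theory for the diagonals}
The rows have been analyzed by Wimp \cite{W81}, Matos \cite{M91}, and Sidi \cite{S90,S96,S17}. In computations, however, the diagonals are preferred; see \cite{S03} and \cite[Section 3]{S17b}. They have been analyzed for special scales: powers $h^{\sigma_i}$ by Bulirsch and Stoer \cite{BS64}, powers times polynomials in $\log h$ on exactly geometric nodes by Sidi \cite{S97}, and scales $\varphi(h)h^i$ with a single shape function by Sidi \cite{S95}, \cite[Chapters 8, 9]{S03}. These analyses rest on explicit formulas or sign patterns of the weights. We know of no earlier theorem on diagonals for the general scales of \cite{S90,S17}.

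Put $g_0(l)=1$, $g_i(l)=\ip{\yy,\bg_i(l)}$ for $i\ge1$, $\beta_i(l)=g_i(l+1)/g_i(l)$, and $b_0=1$. As in \cite{S17}, we assume
\begin{equation}\label{H1}
\lim_{l\to\infty}\beta_i(l)=b_i\ne1\quad(i\ge1),\qquad |b_1|>|b_2|>\cdots,\qquad \lim_{i\to\infty}b_i=0.
\end{equation}
A diagonal involves all the $\bg_i$, so some uniformity in $i$ is required. We assume that, for some $l_0$ and $\Lambda$,
\begin{equation}\label{H2}
0<\|\bg_i(l)\|\le\Lambda^i|g_i(l)|,\qquad i\ge1,\quad l\ge l_0,
\end{equation}
and that
\begin{equation}\label{H3}
\varepsilon(l):=\sup_{i\ge0}\left|\frac{\beta_{i+1}(l)}{\beta_i(l)}\,\frac{b_i}{b_{i+1}}-1\right|\to0\quad\text{as }l\to\infty.
\end{equation}
In the scalar case, \eqref{H2} says only that $g_i(l)\neq0$ for $l\ge l_0$. For each single $i$, the limit in \eqref{H3} follows from \eqref{H1}. No rate of convergence is assumed. The decisive condition turns out to be the \emph{separation condition}
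\begin{equation}\label{sep}
\inf_{0\le i<j}|1-b_j/b_i|>0.
\end{equation}
By \eqref{H1}, it makes no difference whether $i=0$ is included here.

\begin{theorem}\label{main}
Assume \eqref{exp} and \eqref{H1}--\eqref{sep}. There are $n_0$ and $C$, depending only on $\yy$ and the scale, such that the following hold for all $n\ge n_0$, with $N=n+k$.
\begin{enumerate}
\item The system \eqref{sys} is nonsingular for every $k$. Perturbations of norm at most $\eta$ in $\xx_n,\ldots,\xx_N$ change $\hs_{n,k}$ by at most $C\eta$. In the scalar case, writing $s_{n,k}=\sum_{j=0}^kw_jx_{N-j}$, we have
\begin{equation}\label{Gamma}
\lim_{k\to\infty}\sum_{j=0}^k|w_j|=\sum_{j=0}^\infty|\pi_j|,\quad\text{where}\quad
\sum_{j=0}^\infty\pi_jz^j=\prod_{i=1}^\infty\frac{1-b_iz}{1-b_i}.
\end{equation}
\item For every fixed $r\geq1$,
\begin{equation}\label{allorders}
\|\hs_{n,k}-\sss\|=o(\|\bg_r(N)\|)\quad\text{as }N\to\infty,
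\end{equation}
uniformly in $n\ge n_0$ and $k\ge r$. In particular, $\lim_{k\to\infty}\|\hs_{n,k}-\sss\|^{1/k}=0$.
\item With $M_{n,k}=\max_{n\le l\le N}\|\be_k(l)\|/|g_{k+1}(l)|$,
$$\|\hs_{n,k}-\sss\|\le M_{n,k}\,|g_{k+1}(n)|\,|b_1b_2\cdots b_{k-1}|\,e^{o(k^2)}\quad\text{as }k\to\infty.$$
\item In the scalar case, suppose also that $\sup_{i\ge1}|b_{i+1}/b_i|<1$. Let $\mathcal K_r$ be the set of all $(x_n,\ldots,x_N;s)$ such that, for some $\alpha_1,\ldots,\alpha_r$,
$$\Big|x_l-s-\sum_{i=1}^r\alpha_ig_i(l)\Big|\le|g_{r+1}(l)|,\qquad n\le l\le N.$$
Then, for every $r\le k$ with $|b_{r+1}|<1$,
\begin{equation}\label{opt}
\sup_{\mathcal K_r}|s_{n,k}-s|\le C\,\inf_T\,\sup_{\mathcal K_r}|T(x_n,\ldots,x_N)-s|.
\end{equation}
The infimum is over all maps $T:\C^{k+1}\to\C$, linear or not.
\end{enumerate}
\end{theorem}

The next theorem shows that \eqref{sep} is exactly the right condition on the $b_i$, and that \eqref{H3} cannot be omitted.

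\begin{theorem}\label{nec}
Consider the scalar case, with any numbers $b_i$ as in \eqref{H1} and with $x_l=e^{-l^2}$.
\begin{enumerate}
\item If \eqref{sep} fails, there is a scale satisfying \eqref{H1}--\eqref{H3} for which \eqref{exp} holds, all $s_{n,k}$ exist, and every diagonal is unbounded.
\item Whether or not \eqref{sep} holds, there is a scale satisfying \eqref{H1} and \eqref{H2} with the same three properties.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{main} rests on one observation. Number the nodes backwards from $N$ and pair $g_i$ with the node $N-i$. After a suitable scaling, the entries of the matrix of \eqref{sys} then decay like a Gaussian away from the main diagonal. As a result, the matrix is close in norm to a scaled Vandermonde matrix, uniformly in its order. We prove this in a block form, which Section 3 requires. For Theorem \ref{main}, all blocks have size one.

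Consider $k+1$ functions on $\{n,\ldots,N\}$ of the form
$$g_i(l)u_{i,p}(l),\qquad 0\le i\le I,\quad 0\le p<d_i.$$
Here $1\le d_i\le d$, $d_0=1$, $g_0=u_{0,0}=1$, and the $g_i$ have no zeros. Define $\beta_i$ as before. Let $k_i=d_0+\cdots+d_{i-1}$, and write $[j]=i$ when $k_i\le j<k_{i+1}$. Suppose that there are nonzero numbers $b_0=1,b_1,\ldots,b_I$ such that
\begin{itemize}
\item[(a)] $|b_j/b_i|\le Kq^{j-i}$ and $|1-b_j/b_i|\ge\delta$ for $i<j$;
\item[(b)] $\big|\beta_{i+1}(l)b_i/(\beta_i(l)b_{i+1})-1\big|\le\varepsilon$ for $0\le i<I$ and $n\le l<N$;
\item[(c)] $\big|u_{i,p}(N-j)-\binom{j-k_i}{p}\big|\le\varepsilon K^{|j-k_i|}$ for $0\le j\le k$.
\end{itemize}
Here $K\ge1$, $0<q<1$, $0<\delta\le1$, and $\binom tp$ is the binomial polynomial in $t$. Define
\begin{equation}\label{scale}
c_j=\prod_{t=0}^{j-1}\beta_{[t]}(N-t-1),\qquad \rho_i=c_{k_i}g_i(N-k_i),\qquad E_{ij}=\frac{c_jg_i(N-j)}{\rho_i}.
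\end{equation}
Let $B$ be the matrix with entry $E_{ij}u_{i,p}(N-j)$ in row $k_i+p$ and column $j$. Put $\kappa=\sqrt q$. We give $\C^{k+1}$ the norm $\|v\|_\kappa=\max_j\kappa^{-[j]}|v_j|$ and use the induced norm for matrices.

\begin{lemma}\label{inv}
There are positive constants $\varepsilon_*,\lambda,C$, depending only on $d,K,q,\delta$, such that, if $\varepsilon\le\varepsilon_*$, then $B$ is nonsingular and
\begin{equation}\label{gauss}
|E_{ij}|\le Ce^{-\lambda(j-k_i)^2},\qquad \|B^{-1}\|_\kappa\le C.
\end{equation}
Moreover, the equations $\sum_{i,p}a_{i,p}g_i(l)u_{i,p}(l)=z_l$, $n\le l\le N$, have a unique solution for any data $z_l$, and
\begin{gather}
\sum_{i,p}\kappa^i|\rho_ia_{i,p}|\le C\sum_{j=0}^k\kappa^{[j]}|c_jz_{N-j}|,\label{dual}\\
a_{0,0}=\sum_{j=0}^kw_jz_{N-j},\qquad |w_j|\le C|c_j|,\qquad |c_j|\le Ce^{-\lambda j^2}.\label{weights}
\end{gather}
Here $w_j=c_jv_j$, with $v=B^{-1}(1,0,\ldots,0)^T$.
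\end{lemma}

\begin{proof}
Here and below, $C$ may change from one occurrence to the next. Let $c_j^0$, $E^0_{ij}$, and $B^0$ be the quantities that correspond to $g_i(l)=b_i^l$ and $u_{i,p}(N-j)=\binom{j-k_i}p$.

\medskip\noindent{\em Step 1: $B$ is close to $B^0$.} By \eqref{scale},
\begin{equation}\label{prod}
E_{ij}=\prod_{t=k_i}^{j-1}\frac{\beta_{[t]}}{\beta_i}\quad(j\ge k_i),\qquad
E_{ij}=\prod_{t=j}^{k_i-1}\frac{\beta_i}{\beta_{[t]}}\quad(j\le k_i),
\end{equation}
the factor with index $t$ being evaluated at $N-t-1$. In each factor, the subscript of the numerator is at least that of the denominator. Let $\tau=|j-k_i|$, and let $S$ be the sum of $|[t]-i|$ over the $\tau$ factors. Since $1\le d_i\le d$,
$$\tau^2/(2d)-2\tau\le S\le\tau^2.$$
By (a), $|E^0_{ij}|\le K^\tau q^S$. By (b), $E_{ij}/E^0_{ij}$ is a product of $S$ numbers, each within $\varepsilon$ of $1$. If $(1+\varepsilon)q\le\kappa$, it follows that
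$$|E_{ij}|\le K^\tau\kappa^S,\qquad |E_{ij}-E_{ij}^0|\le\varepsilon SK^\tau\kappa^S.$$
Fix $\lambda$ with $0<\lambda<(2d)^{-1}\log(1/\kappa)$. We obtain the first bound in \eqref{gauss}. Using (c) as well, we see that the entries of $B-B^0$ are at most $C\varepsilon e^{-\lambda\tau^2}$ in modulus. Since $|[j]-i|\le\tau$,
\begin{equation}\label{close}
\|B-B^0\|_\kappa\le C\varepsilon\sum_{\tau\ge0}\kappa^{-\tau}e^{-\lambda\tau^2}\le C\varepsilon.
\end{equation}

\noindent{\em Step 2: the inverse of $B^0$.} To $v\in\C^{k+1}$ associate the polynomial $W(z)=\sum_jc_j^0v_jz^j$. Component $k_i+p$ of $B^0v$ is the coefficient of $(\zeta-1)^p$ in the Taylor series at $\zeta=1$ of
\begin{equation}\label{taylor}
\sum_jv_jE^0_{ij}\zeta^{j-k_i}=\frac{(\zeta/b_i)^{-k_i}\,W(\zeta/b_i)}{c^0_{k_i}}.
\end{equation}
Fix $(i,p)$ and take
$$W(z)=Q(b_iz)\prod_{a\ne i}(1-b_az)^{d_a},\qquad \deg Q<d_i.$$
The components of $B^0v$ outside block $i$ then vanish. For block $i$, the function \eqref{taylor} equals $Q(\zeta)F(\zeta)$, where
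$$F(\zeta)=\prod_{a<i}\Big(\frac{b_i}{b_a\zeta}-1\Big)^{d_a}\prod_{a>i}\Big(1-\frac{b_a\zeta}{b_i}\Big)^{d_a}.$$
By (a), we have $|F(\zeta)|\le\prod_{t\ge1}(1+2Kq^t)^{2d}$ for $|\zeta-1|\le\frac12$, and
$$|F(1)|\ge\prod_{t\ge1}\max\{\delta,1-Kq^t\}^{2d}>0.$$
Hence the first $d$ Taylor coefficients of $1/F$ at $1$ are bounded by $C$. Let $Q$ be the Taylor polynomial of $(\zeta-1)^p/F(\zeta)$ at $1$ of order $d_i-1$. Then $|Q(\zeta)|\le C(1+|\zeta|)^{d_i-1}$, and $v$ is column $k_i+p$ of $(B^0)^{-1}$.

Fix $j$ and put $b=b_{[j]}$. On the circle $|z|=1/|b|$,
\begin{align*}
(1+|b_i/b|)\,|W(z)|&\le C\prod_{t=0}^k\Big(1+\Big|\frac{b_{[t]}}b\Big|\Big)\\
&=C\frac{|c_j^0|}{|b|^j}\prod_{t<j}\Big(1+\Big|\frac b{b_{[t]}}\Big|\Big)\prod_{t\ge j}\Big(1+\Big|\frac{b_{[t]}}b\Big|\Big).
\end{align*}
The last two products are bounded, by (a). Cauchy's estimate for the coefficient $c_j^0v_j$ now gives
\begin{equation}\label{col}
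|v_j|\le C\min\{1,|b_{[j]}/b_i|\}\le C\min\{1,q^{[j]-i}\}.
\end{equation}
Thus $\kappa^{i-[j]}|v_j|\le C\kappa^{|i-[j]|}$. Summing over the columns $(i,p)$, we get $\|(B^0)^{-1}\|_\kappa\le C$.

\medskip\noindent{\em Step 3: conclusion.} For small $\varepsilon_*$, Step 2, \eqref{close}, and the Neumann series give the second bound in \eqref{gauss}. Multiply the equation at $l=N-j$ by $c_j$. The system becomes $B^T(\rho_ia_{i,p})=(c_jz_{N-j})$, and \eqref{dual} is the bound for $(B^T)^{-1}$ in the norm dual to $\|\cdot\|_\kappa$. Finally, $\rho_0=1$ and $c_j=E_{0j}$, which gives \eqref{weights}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta$ be the infimum in \eqref{sep}. The $b_i$ that lie in an annulus $\varrho/2<|z|\le\varrho$ are at mutual distance at least $\delta\varrho/2$. Their number is therefore at most some $J$ independent of $\varrho$. Hence $|b_{i+J}|\le|b_i|/2$ for $i\ge1$, and (a) holds for the whole sequence $\{b_i\}_{i\ge0}$ with $q=2^{-1/J}$ and some $K$. Take $d=1$ and $u_{i,0}=1$, so that $k_i=i$, $[j]=j$, $B=(E_{ij})$, and (c) is trivial. Choose $n_0\ge l_0$ such that $\varepsilon(l)\le\varepsilon_*$ for $l\ge n_0$; we may suppose $\varepsilon_*\le\frac12$. Then Lemma \ref{inv} applies for all $n\ge n_0$ and all $k$.

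\medskip\noindent{\em Proof of part 1:} The lemma shows that \eqref{sys} is nonsingular. Let $\mathcal L$ be the linear map from the data to $\hs_{n,k}$. For arbitrary data $\zz_l$, we have $\mathcal L\zz=\zz_N-\sum_{i=1}^ka_i\bg_i(N)$, where the $a_i$ satisfy \eqref{dual} with $z_l=\ip{\yy,\zz_l}$. By \eqref{H2} and \eqref{gauss},
$$\|\bg_i(N)\|\le\Lambda^i|\rho_iE_{i0}|\le C\kappa^i|\rho_i|.$$
Therefore
\begin{equation}\label{master}
\|\mathcal L\zz\|\le C\sum_{j=0}^k|c_j|\,\|\zz_{N-j}\|\le C\sum_{j=0}^ke^{-\lambda j^2}\|\zz_{N-j}\|,
\end{equation}
which proves the assertion on perturbations.

To prove \eqref{Gamma}, let $v$ and $v^0$ be the columns with index $0$ of $B^{-1}$ and $(B^0)^{-1}$. Then $v-v^0=B^{-1}(B^0-B)v^0$, and $|v_j^0|\le C\kappa^{2j}$ by \eqref{col}. Consequently,
$$\|v-v^0\|_\kappa\le C\sum_j\kappa^j\max_i\kappa^{j-i}|E_{ij}-E_{ij}^0|.$$
For fixed $i$ and $j$, we have $E_{ij}\to E^0_{ij}$ and $c_j\to c_j^0$ as $N\to\infty$. In view of \eqref{gauss}, the right-hand side tends to $0$ by dominated convergence. By Step 2 of the proof of the lemma,
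$$\sum_jc_j^0v_j^0z^j=\prod_{i=1}^k\frac{1-b_iz}{1-b_i}.$$
Thus $w_j\to\pi_j$ for each $j$ as $k\to\infty$, and \eqref{Gamma} follows from \eqref{weights} by dominated convergence.

\medskip\noindent{\em Proof of part 2:} For $r\le k$, the map $\mathcal L$ sends the sequence $\sss+\sum_{i=1}^r\alpha_i\bg_i(l)$ to $\sss$. Hence $\hs_{n,k}-\sss=\mathcal L\be_r$. There is a constant $K_r$ with $|\beta_r(l)|\ge1/K_r$ for $l\ge n_0$, so \eqref{master} gives
$$\frac{\|\hs_{n,k}-\sss\|}{|g_r(N)|}\le C\sum_{j=0}^{N-n_0}e^{-\lambda j^2}K_r^j\,\frac{\|\be_r(N-j)\|}{|g_r(N-j)|}.$$
By \eqref{exp} and \eqref{H2}, $\|\be_r(l)\|/|g_r(l)|\to0$. The sum therefore tends to $0$ as $N\to\infty$. Since $|g_r(N)|\le\|\yy\|\,\|\bg_r(N)\|$, we obtain \eqref{allorders}. The last assertion follows because $|g_r(N)|^{1/N}\to|b_r|$ and $r$ is arbitrary.

\medskip\noindent{\em Proof of part 3:} We apply the first inequality in \eqref{master} to $\be_k$. We have
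$$\sum_{j=0}^k\Big|\frac{c_jg_{k+1}(N-j)}{c_kg_{k+1}(n)}\Big|
=\sum_{j=0}^k\prod_{t=j}^{k-1}\Big|\frac{\beta_{k+1}(N-t-1)}{\beta_t(N-t-1)}\Big|
\le\sum_{j=0}^k\prod_{t=j}^{k-1}K\kappa^{k+1-t}\le C.$$
Thus the error is at most $CM_{n,k}|c_kg_{k+1}(n)|$. By \eqref{H3}, $|\beta_t(l)|\le|b_t|e^{t\varepsilon(l)}$. Hence
$$|c_k|\le|b_1\cdots b_{k-1}|\exp\Big(k\sum_{l=n}^{N-1}\varepsilon(l)\Big),$$
and the exponent is $o(k^2)$.

\medskip\noindent{\em Proof of part 4:} Enlarge $n_0$ so that, for $l\ge n_0$, we have $|\beta_{i+1}(l)|\le|\beta_i(l)|$ for all $i\ge1$, and $|\beta_i(l)|\le1$ for the first $i$ with $|b_i|<1$. For every admissible $r$, we then have $|\beta_i|\ge|\beta_{r+1}|\ge|\beta_{i'}|$ whenever $0\le i\le r+1\le i'$. By \eqref{prod}, if $r<k$,
\begin{equation}\label{monge}
|E_{ij}|\le|E_{i,r+1}|\,|E_{r+1,j}|\quad\text{when } i\le r+1\le j\ \text{ or }\ j\le r+1\le i.
\end{equation}
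Indeed, the quotient of the two sides is a product of factors $|\beta_{r+1}/\beta_i|$ in the first case and $|\beta_i/\beta_{r+1}|$ in the second.

Let $w_j=c_jv_j$ be the weights of $s_{n,k}$, and let $w'_j=c_jv'_j$ be those of $s_{N-r,r}$, with $v_j'=0$ for $j>r$. The two approximations have the same $N$, so the scaled matrix of the second is a leading principal submatrix of $B$. Put
$$\Theta=\sum_{j=0}^k|w_jg_{r+1}(N-j)|,\qquad \Theta'=\sum_{j=0}^r|w'_jg_{r+1}(N-j)|.$$
The left-hand side of \eqref{opt} is at most $\Theta$. We show that $\Theta\le C\Theta'$ and that every $T$ has worst-case error at least $\Theta'/C$.

The first claim is trivial for $r=k$, so let $r<k$. Component $i$ of $B(v'-v)$ vanishes for $i\le r$. For $i>r$, by \eqref{monge}, its modulus is
$$\Big|\sum_{j\le r}E_{ij}v'_j\Big|\le|E_{i,r+1}|\sum_{j\le r}|E_{r+1,j}v_j'|=|E_{i,r+1}|\frac{\Theta'}{|\rho_{r+1}|}.$$
By \eqref{gauss}, it follows that $|v_j-v_j'|\le C\kappa^{j-r}\Theta'/|\rho_{r+1}|$. Therefore
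$$\Theta=|\rho_{r+1}|\sum_j|E_{r+1,j}v_j|\le\Theta'+C\Theta'\sum_j\kappa^{j-r}|E_{r+1,j}|\le C\Theta'.$$

For the second claim, choose $f=\sum_{i=0}^ra_ig_i$ by interpolation so that
$$|f(N-j)|=|g_{r+1}(N-j)|,\qquad w_j'f(N-j)\ge0,\qquad 0\le j\le r.$$
Then $a_0=\Theta'$. If $r<k$, we obtain from \eqref{dual} and \eqref{gauss}
$$\sum_{i\le r}\kappa^i|\rho_ia_i|\le C|\rho_{r+1}|\sum_{j\le r}\kappa^j|E_{r+1,j}|\le C\kappa^r|\rho_{r+1}|,$$
and hence $\sum_{i\le r}|\rho_ia_i|\le C|\rho_{r+1}|$. For $r<j\le k$, \eqref{monge} now gives
$$|c_jf(N-j)|\le\sum_{i\le r}|\rho_ia_iE_{ij}|\le C|\rho_{r+1}E_{r+1,j}|=C|c_jg_{r+1}(N-j)|.$$
In all cases, then, $|f(l)|\le C_1|g_{r+1}(l)|$ for $n\le l\le N$, with $C_1$ independent of $n,k,r$. We finish with the usual two-point argument of optimal recovery \cite{MR77}. Both points $(0,\ldots,0;\pm\Theta'/C_1)$ belong to $\mathcal K_r$, and any $T$ errs by at least $\Theta'/C_1$ at one of them.
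\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Let $D_k(n)$ be the determinant of the values of $g_0,\ldots,g_k$ at $n,\ldots,n+k$. Let $D_k^x(n)$ be that of $g_0,\ldots,g_k,x$ at $n,\ldots,n+k+1$. For $k=0$, both are nonzero for all $n$. We choose $g_1,g_2,\ldots$ in turn so as to preserve this property.

Start from a provisional $g_k$ without zeros. Now $D_k(n)$ is an affine function of $g_k(n+k)$ with slope $\pm D_{k-1}(n)$, and $D^x_k(n)$ is an affine function of $g_k(n+k+1)$ with slope $\pm D^x_{k-1}(n)$. We can therefore make all these determinants nonzero by adjusting $g_k(0),g_k(1),\ldots$ successively, each avoiding at most two values. The adjustments may be as small as we please. We make the relative change in $g_k(l)$ less than $2^{-l-2}$.

\medskip\noindent{\em Proof of part 1:} Since \eqref{sep} fails and $b_i\to0$, there are indices $1\le i_1<j_1<i_2<j_2<\cdots$ with $b_{j_p}/b_{i_p}\to1$. Provisionally take $g_k(l)=b_k^l$, unless $k=j_p$ for some $p$. In that case take
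$$g_k(l)=g_{i_p}(l)+\eta_p(x_l-p)\quad(l\le2k),\qquad g_k(l+1)=b_kg_k(l)\quad(l\ge2k).$$
Here $\eta_p\ne0$ is so small that $g_k$ has no zeros and $|\beta_k(l)/\beta_{i_p}(l)-1|\le1/p$ for $l<2k$. For $n\le k=j_p$, we have $D_k(n)=\eta_pD^x_{k-1}(n)\ne0$. Also $x=p+(g_k-g_{i_p})/\eta_p$ at the nodes used, so $s_{n,k}=p$. After sufficiently small adjustments, $|s_{n,j_p}|\ge p-1$ for all $n\le j_p$. Thus every diagonal is unbounded.

We have $\beta_k(l)/b_k=1+O(2^{-l})$ uniformly in $k$, except when $k=j_p$ and $l<2j_p$. In the exceptional case there is an additional error that tends to $0$ as $p\to\infty$, and $l\to\infty$ forces $p\to\infty$. Hence $\sup_k|\beta_k(l)/b_k-1|\to0$, and \eqref{H1}--\eqref{H3} hold. Each $g_k(l)$ is asymptotic to a nonzero multiple of $b_k^l$. So the $g_k$ form a scale, and \eqref{exp} holds with $s=0$ and all $\alpha_i=0$.

\medskip\noindent{\em Proof of part 2:} For every $k\geq1$, provisionally take $g_k(l)=x_l-k-1$ for $l\le2k$, and $g_k(l+1)=b_kg_k(l)$ afterwards. The same argument gives $|s_{n,k}|\ge k$ for $n\le k$.
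\end{proof}

\section{Application to GREP$^{(m)}$ and the $d^{(m)}$ transformation}
Let $\Phi=(\varphi_1,\ldots,\varphi_m)^T$ be a vector of known shape functions of a continuous or discrete variable $h>0$, and let $h_0>h_1>\cdots$ be nodes. The process GREP$^{(m)}$ of Sidi \cite{S79} approximates the limit or antilimit $A$ of a function $A(h)$, as $h\to0$, by the number $A_{n,\nu}$ defined by
\begin{equation}\label{grep}
A(h_l)=A_{n,\nu}+P(h_l)\Phi(h_l),\qquad n\le l\le N=n+m\nu.
\end{equation}
The unknown $P$ ranges over the space $V_\nu$ of row vectors of $m$ polynomials of degree less than $\nu$. The error bounds of \cite{S79} give convergence as $\nu\to\infty$ provided that the sums of the moduli of the weights remain bounded. For logarithmic problems with geometric sampling, this is established for $m=1$ in \cite{S95} and \cite[Chapter 8]{S03}, and for exact powers and logarithms in \cite{S97}. The analysis for $m>1$ in \cite{S10} concerns linear sequences and $n\to\infty$. We now prove boundedness for every $m$, assuming only asymptotic information on $\Phi$.

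Let $\gamma_1,\ldots,\gamma_\mu$ be real numbers, no two of which differ by an integer, such that
$$\Omega=\{\gamma_i+t:\ 1\le i\le\mu,\ t=0,1,\ldots\}\quad\text{does not contain }0.$$
Fix $d\ge1$. Let $\mathcal M$ be the set of formal series $\widehat f=\sum_{\sigma\in\Omega}h^\sigma Q_\sigma(\log h)$, where the $Q_\sigma$ are polynomials of degree less than $d$. Write $\val\widehat f$ for the least $\sigma$ with $Q_\sigma\ne0$, with $\val0=\infty$, and call the corresponding term the \emph{leading term}. We say that a function $f$ \emph{has the expansion} $\widehat f$ if
$$f(h)-\sum_{\sigma\le X}h^\sigma Q_\sigma(\log h)=O(h^X)\quad\text{as }h\to0,\quad\text{for every }X.$$
With $\C[[h]]$ the ring of formal power series, our assumptions are as follows.
\begin{itemize}
\item[(G1)] $\Phi$ has an expansion $\widehat\Phi\in\mathcal M^m$, whose components are linearly independent over $\C[[h]]$.
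\item[(G2)] $A(h)-A$ has the expansion $P_\infty\widehat\Phi$ for some row vector $P_\infty\in\C[[h]]^m$.
\end{itemize}
Condition (G2) is the usual premise of GREP$^{(m)}$. Let $P_r$ be the part of $P_\infty$ of degree less than $r$, and put $\epsilon_r=A(h)-A-P_r\Phi$.

\begin{theorem}\label{thgrep}
Assume {\rm(G1)}, {\rm(G2)}, and $h_{l+1}/h_l\to\omega\in(0,1)$. There is an $n_0$ such that the following hold for every $n\ge n_0$.
\begin{enumerate}
\item The system \eqref{grep} is nonsingular for all $\nu\ge1$, and $A_{n,\nu}=\sum_jw_jA(h_{N-j})$, with $\sum_j|w_j|$ bounded independently of $n$ and $\nu$.
\item For every $X>0$, we have $A_{n,\nu}-A=O(h_{n+m\nu}^X)$ as $\nu\to\infty$.
\item If, for some fixed $X_0$, we have $|\epsilon_\nu(h_l)|\le e^{o(\nu^2)}h_l^{\nu-X_0}$ uniformly in $l\ge n$, then
$$|A_{n,\nu}-A|\le\omega^{m\nu^2/2+o(\nu^2)}\quad\text{as }\nu\to\infty.$$
\end{enumerate}
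\end{theorem}

\begin{proof}
{\em Proof of part 1:} The functions $h^t\varphi_j$ need not form an asymptotic scale. We first change the basis of $V_\nu$, and then verify the conditions of Lemma \ref{inv}.

For $P\in\C[[h]]^m$, let $\ord P$ be the lowest power of $h$ that occurs in $P$, and put $\val P=\val(P\widehat\Phi)$. There is a constant $L\geq1$ such that
\begin{equation}\label{val}
|\val P-\ord P|\le L\qquad(P\ne0).
\end{equation}
To see this, note that $\mathcal M$ is a free $\C[[h]]$-module with basis $h^{\gamma_i}(\log h)^p$, $p<d$. The coordinates of $P\widehat\Phi$ form a row $PH$, where $H$ is a matrix over $\C[[h]]$. By (G1), $H$ has an $m\times m$ submatrix $H'$ with $\det H'\ne0$. From $PH'\operatorname{adj}H'=(\det H')P$, we get
$$\ord P\le\ord(PH)\le\ord P+\ord\det H',$$
which implies \eqref{val}.

For $\sigma\in\Omega$, let $t_\sigma=\max\{0,\lceil\sigma-L\rceil\}$. Let $U_\sigma$ be the space of $P\in V_\nu$ with $\val P\ge\sigma$ that contain only powers $h^t$ with $t_\sigma\le t\le\sigma+L$. Let $G_\sigma$ be a complement in $U_\sigma$ of the subspace on which $\val P>\sigma$. If $P\in V_\nu$ and $\val P=\sigma$, then \eqref{val} shows that $P$ has no powers below $t_\sigma$, and that deleting its powers above $\sigma+L$ does not change the leading term of $P\widehat\Phi$. Subtracting leading terms repeatedly, we obtain
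$$V_\nu=\bigoplus_\sigma G_\sigma,\qquad \dim G_\sigma\le d.$$

The space $h^{-t_\sigma}U_\sigma$ is determined by $\sigma-t_\sigma$ and by the number of powers allowed, which is at most $2L+1$. If $G_\sigma\ne0$, then $\sigma-t_\sigma$ lies in the finite set $\Omega\cap(-\infty,L]$. We may therefore choose the complements so that only finitely many different spaces $h^{-t_\sigma}G_\sigma$ occur as $\sigma$ and $\nu$ vary. Let $2\eta$ be the smallest distance between points of $\Omega\cup\{0\}$. Then each space $\{h^{-\sigma}P\Phi:P\in G_\sigma\}$ has a basis
\begin{equation}\label{list}
Q_a(\chi)+O(h^\eta),\quad 1\le a\le \dim G_\sigma,\qquad \chi=\log h/\log\omega,
\end{equation}
where the $Q_a$ are monic polynomials of distinct degrees $n_a<d$. These bases come from a finite list that does not depend on $\sigma$ or $\nu$.

Let $\sigma_1<\cdots<\sigma_I$ be the exponents with $G_\sigma\ne0$, and put $d_i=\dim G_{\sigma_i}$. Put also $\sigma_0=0$, $d_0=1$, and
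$$g_i(l)=h_l^{\sigma_i},\qquad b_i=\omega^{\sigma_i},\qquad 0\le i\le I.$$
The $\sigma_i$ are at mutual distance at least $2\eta$, and $\sigma_1\ge-L$. Hence (a) holds with constants independent of $\nu$. The numbers $\sigma_1,\ldots,\sigma_I$ lie in $[-L,\nu+L]$ and include $\val\widehat\varphi_1+t$ for $0\le t<\nu$. So $|\sigma_{i+1}-\sigma_i|$ is bounded independently of $i$ and $\nu$. Since
$$\frac{\beta_{i+1}(l)b_i}{\beta_i(l)b_{i+1}}=\Big(\frac{h_{l+1}}{\omega h_l}\Big)^{\sigma_{i+1}-\sigma_i},$$
condition (b) holds with $\varepsilon\to0$ as $n\to\infty$, uniformly in $\nu$.

To verify (c), fix a block $i\geq1$. Let $\chi_l$ be the value of $\chi$ at $h_l$, so that $\chi_{l+1}-\chi_l\to1$. Put $Y=\chi_{N-k_i}\ge\chi_n$. As $Y\to\infty$,
$$Y^{-n_a}Q_a(Y+Y\zeta)\to(1+\zeta)^{n_a}\quad\text{coefficientwise}.$$
The matrix $\binom{n_a}p$, $0\le p<d_i$, is nonsingular because the $n_a$ are distinct. For large $Y$ and each $p<d_i$, some combination of the left-hand sides, with bounded coefficients, is therefore equal to $\zeta^p$ plus terms of degree at least $d_i$. Substitute $\zeta=-\xi/Y$, multiply by $(-Y)^p$, and pass from powers to binomials by a fixed triangular matrix. We obtain $d_i$ independent combinations of the $Q_a(Y-\xi)$, with coefficients $O(Y^d)$, of the form
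$$\binom\xi p+Y^{-1}\times(\text{a polynomial of degree less than $d$ with bounded coefficients}).$$
Let $u_{i,p}$ be the same combinations of the functions \eqref{list}. At the node $l=N-j$, with $t=j-k_i$, we have $\xi=Y-\chi_l=t+o(1)|t|$ and $h_l^\eta\le\omega^{\eta Y-2\eta|t|}$ for large $n$. Consequently,
$$\Big|u_{i,p}(N-j)-\binom tp\Big|\le o(1)(1+|t|)^d+CY^d\omega^{\eta Y}\omega^{-2\eta|t|}\quad\text{as }n\to\infty.$$
This is uniform in $i$, $j$, and $\nu$, because the list of bases is finite. Thus (c) holds for any fixed $K\ge2\omega^{-2\eta}$, with $\varepsilon\to0$. Lemma \ref{inv} now applies for all large $n$ and all $\nu$, and \eqref{weights} proves part 1.

\medskip\noindent{\em Proof of part 2:} By \eqref{val}, $\epsilon_r(h)=O(h^X)$ once $r>X+L$. Fix such an $r$. For $\nu\ge r$, we have $A_{n,\nu}-A=\sum_jw_j\epsilon_r(h_{N-j})$. Since $h_{N-j}\le\omega^{-2j}h_N$ when $n_0$ is large, the assertion follows from $|w_j|\le Ce^{-\lambda j^2}$.

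\medskip\noindent{\em Proof of part 3:} For $i\ge1$, the number $k_{i+1}-1$ is the codimension in $V_\nu$ of $\{P:\val P>\sigma_i\}$. By \eqref{val}, this codimension is $m\sigma_i+O(1)$. Hence $\sigma_{[t]}=t/m+O(1)$ uniformly. Also, $\sum_{l=n}^{N-1}|\chi_{l+1}-\chi_l-1|=o(\nu)$. Uniformly for $0\le j\le m\nu$, we thus have
\begin{align*}
\frac{\log(|c_j|h_{N-j}^{\nu-X_0})}{\log\omega}&=\frac{j^2}{2m}+\nu(m\nu-j)+o(\nu^2)\\
&=\frac{m\nu^2}2+\frac{(m\nu-j)^2}{2m}+o(\nu^2).
\end{align*}
Inserting this in $|A_{n,\nu}-A|\le C\sum_j|c_j\epsilon_\nu(h_{N-j})|$ completes the proof.
\end{proof}

The $d^{(m)}$ transformation of Levin and Sidi \cite{LS81} for a series $\sum a_R$, in its standard form \cite[Chapter 6]{S03}, is \eqref{grep} with
\begin{equation}\label{dm}
h=1/R,\qquad A(h)=a_1+\cdots+a_R,\qquad \varphi_j(h)=R^j\Delta^{j-1}a_R,
\end{equation}
where $\Delta a_R=a_{R+1}-a_R$. Its nodes are $h_l=1/R_l$ for increasing integers $R_l$. It uses no knowledge of the exponents. The geometric progression sampling of Ford and Sidi \cite{FS87} satisfies $\lim R_{l+1}/R_l\in(1,\infty)$.

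\begin{theorem}\label{thd}
Suppose that $Ra_R$ has an expansion $\widehat f=\widehat f_1+\cdots+\widehat f_\mu\in\mathcal M$, where $\widehat f_i\ne0$ collects the terms with exponents $\gamma_i+t$. Let $m_i-1$ be the highest power of $\log h$ in $\widehat f_i$, and let $m=m_1+\cdots+m_\mu$. Then the functions \eqref{dm} satisfy {\rm(G1)} and {\rm(G2)} for a constant $A$, which is the sum of the series if all $\gamma_i>0$. Consequently, if $\lim R_{l+1}/R_l\in(1,\infty)$, the conclusions of Theorem \ref{thgrep} hold for the $d^{(m)}$ transformation.
\end{theorem}

\begin{proof}
The operator $\cD=R\Delta$ acts on $\mathcal M$ by termwise re-expansion, and this action agrees with its action on functions that have expansions. On $\mathcal M$, it equals $\cD_0=-h\,d/dh$ plus terms that raise exponents by positive integers. We have
$$\cD\varphi_j=(1+h)^j\varphi_{j+1}+\frac{(1+h)^j-1}{h}\,\varphi_j,\qquad
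\cD(uF)=u\Big(\frac h{1+h}\Big)\cD F+(\cD u)F.$$
By induction, $\cD^{j-1}\widehat f$ is a unit of $\C[[h]]$ times $\widehat\varphi_j$, plus a $\C[[h]]$-combination of $\widehat\varphi_1,\ldots,\widehat\varphi_{j-1}$.

\medskip\noindent{\em Proof of {\rm(G1)}:} Suppose that a nonzero operator $\sum_ju_j(h)\cD^j$, with coefficients in $\C[[h]]$, annihilates $\widehat f$. After division by a power of $h$, the polynomial $Z(z)=\sum_ju_j(0)z^j$ is nonzero. The operator preserves exponents modulo $1$, and it commutes with the map $\partial$ that replaces each $Q_\sigma$ by $Q_\sigma'$. It therefore annihilates the $m$ series $\partial^p\widehat f_i$, $p<m_i$, which are linearly independent over $\C$. Their span has a basis with linearly independent leading terms. Each of these leading terms solves the Euler equation $Z(\cD_0)F=0$. Hence $\deg Z\ge m$. In particular, no operator of order less than $m$ annihilates $\widehat f$, which proves (G1).

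\medskip\noindent{\em Proof of {\rm(G2)}:} This is a form of the remainder expansion of \cite{LS81}; we derive it directly in our setting. The $m+1$ series $\widehat f,\ldots,\cD^m\widehat f$ lie in the module of rank $m$ generated by the $h^{\gamma_i}(\log h)^p$, $p<m_i$. So some operator of order $m$ annihilates $\widehat f$. By the preceding paragraph, we may take its coefficient $u_m$ to be a unit. Thus the module $\mathcal N$ generated by $\widehat\varphi_1,\ldots,\widehat\varphi_m$ is invariant under $\cD$ and contains every $\widehat\varphi_j$.

Since $0\notin\Omega$, we have $\val\cD F=\val F$ on $\mathcal M$. Hence $\cD$ is injective, and so bijective, on each finite-dimensional quotient $\mathcal N/\{F\in\mathcal N:\val F>X\}$. Letting $X\to\infty$ and using \eqref{val}, we conclude that $\cD$ maps $\mathcal N$ onto itself.

Now $\cD A(h)=Ra_{R+1}=\varphi_1+h\varphi_2$. Choose $F\in\mathcal N$ with $\cD F=\widehat\varphi_1+h\widehat\varphi_2$. For $X>0$, let $F_X$ be the sum of the terms of $F$ with exponents at most $X$. Then $\Delta(A(h)-F_X)=O(R^{-X-1})$, and summation gives $A(h)-F_X=A+O(R^{-X})$ for a constant $A$. This constant does not depend on $X$, because terms with positive exponents tend to $0$. This proves (G2). If all $\gamma_i>0$, then $F_X\to0$, and $A$ is the sum of the series.
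\end{proof}

\section{Remarks on the convergence theory}
\begin{enumerate}
\item The hypotheses of Theorem \ref{main}, including that of part 4, hold for
$$g_i(l)=h_l^{\sigma_i}(1+\xi_i(l)),\qquad h_{l+1}/h_l\to\omega\in(0,1),\qquad \sup_i|\xi_i(l)|\to0,$$
when the $\sigma_i$ are real and nonzero and the differences $\sigma_{i+1}-\sigma_i$ lie between two positive constants. The $\xi_i$ may be complex, irregular, and unrelated to one another.

\item For positive $b_i$, condition \eqref{sep} is equivalent to $\sup_{i\geq1}b_{i+1}/b_i<1$. The necessity in Theorem \ref{nec} concerns the class of all scales with given $b_i$, and an individual scale may do better. For example, if $g_i(l)=b_i^l$ exactly, then $\sum_j|w_j|\le\prod_{i\geq1}(1+|b_i|)/|1-b_i|$, which is finite whenever $\sum|b_i|<\infty$.

\item The map $T$ in \eqref{opt} may be designed for a particular $r$, whereas $s_{n,k}$ does not depend on $r$. Under the hypotheses of part 4, eliminating as many terms as the data permit thus loses at most a constant factor in the worst case against the best admissible truncation of the expansion.

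\item The restriction $n\ge n_0$ cannot be removed. The hypotheses are unaffected by a change of the scale at finitely many $l$, and such a change can make \eqref{sys} singular for a given $n$ and every $k\geq1$. The restriction amounts to discarding a fixed number of initial data, independent of $k$.

\item The independence in (G1) cannot be removed either: if $\varphi_2=(1+h)\varphi_1$, then \eqref{grep} is singular for $\nu\ge2$. The remainder condition in part 3 of Theorem \ref{thgrep} allows constants of the size $C^\nu(\nu!)^\theta$, as occur in factorially divergent expansions.

\item Theorem \ref{thd} applies, for instance, to $a_R=R^{-3/2}+(\log R)/(R^2+1)$, with $m=3$. Its proof also covers the $D^{(m)}$ transformation of \cite{LS81} for $\int_0^\infty f(x)\,dx$, provided $f$ is locally integrable and $xf(x)$ has an expansion in $\mathcal M$, with $h=1/x$, that can be differentiated termwise any number of times. One takes $A(h)=\int_0^xf$ and $\varphi_j=x^jf^{(j-1)}(x)$, replaces $\cD$ by $\cD_0$, and uses $\cD_0\varphi_j=\varphi_{j+1}+j\varphi_j$ and $\cD_0A(h)=\varphi_1$.

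\item Section 3 does not treat arithmetic sampling or shape functions with exponential factors, such as those arising from Fourier series.
\end{enumerate}

\end{document}
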